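# A Short Convergence Proof for Non-Symmetric Sub-Sampled Matrix Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Sub-sampled algorithms rebuild a matrix $A$ from small random products $U^TAV$. The central theorem of Azzam's dissertation *Sub-Sampled Matrix Approximations* bounds the mean squared error of the non-symmetric update, for fixed positive definite weights and independent samples of full column rank. This note proves that theorem at full strength, together with its companion lower bound, from one exact identity. The proof uses no auxiliary lemmas, matrix inequalities or Kronecker products.

The dissertation's two further theorems on symmetric updates are shown to be false as stated. The first rate is proved when the sampled projector is rotationally invariant. The second is replaced by the non-symmetric rate, which an example attains.

## 1 Introduction

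Many numerical methods maintain an approximation to a matrix that can be accessed only through products. Randomized Quasi-Newton updates [4] correct the approximation using a sample $AV$. The updates of [1] use only the sub-sample

$$U^TAV\in\mathbb R^{s_1\times s_2},$$

whose size can be chosen independently of the size of $A\in\mathbb R^{m\times n}$.

The main convergence result is [1, Theorem 7]. For fixed weights and independent samples, each step of the non-symmetric update multiplies the mean squared weighted error by at most

$$\rho_{NS}=1-\lambda_{\min}(\mathbf E[\hat y])\,\lambda_{\min}(\mathbf E[\hat z]),$$

where $\hat y$ and $\hat z$ are the orthogonal projectors associated with $U$ and $V$. The other convergence arguments in [1] either invoke this theorem or are modeled on its proof.

Section 2 gives a shorter proof. The squared norm of the new residual equals its inner product with the old residual, so only the *mean* of the update is needed. In suitable coordinates, that mean multiplies each entry of the residual by a scalar, and the largest of these scalars is $\rho_{NS}$. Section 3 examines the symmetric variants [1, Theorems 9 and 10], giving counterexamples and short proofs of corrected statements.

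### 1.1 Relationship to Sketch-and-Project Algorithms

The non-symmetric update belongs to the sketch-and-project family of Gower and Richtárik [3]. Two-sided methods of this kind for the equation $AXB=C$ are analyzed by Niu and Zheng [6] and by Bao et al. [2].

The closest argument to the present one is the proof of [6, Theorem 2.1]. It already uses the orthogonality between the step and the new residual, and it averages both projectors at once. Reading the error in an eigenbasis of the mean projector is familiar from the randomized Kaczmarz method; see Steinerberger [7]. These ingredients are not new. The contribution of Section 2 is to arrange them so that the remaining steps of the earlier proofs are unnecessary. Section 2.4 lists those steps.

### 1.2 Notation

SPD means symmetric positive definite. The Frobenius inner product is $\langle X,Y\rangle_F=\mathrm{Tr}[X^TY]$, and SPD weights $W_1,W_2$ define the norm

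$$\|X\|_{F(W_1^{-1},W_2^{-1})}=\|W_1^{-1/2}XW_2^{-1/2}\|_F .$$

For an SPD matrix $W$ and a matrix $U$ of full column rank, put

$$P_{W^{-1},U}=WU(U^TWU)^{-1}U^T .$$

A random projector $\hat z$ is called *rotationally invariant* if $Q\hat zQ^T$ has the same distribution as $\hat z$ for every orthogonal $Q$.

## 2 Matrix Approximation

### 2.1 Sub-Sampled Update (NS)

Fix $A,B_0\in\mathbb R^{m\times n}$ and SPD weights $W_1\in\mathbb R^{m\times m}$, $W_2\in\mathbb R^{n\times n}$. At step $k$, the NS algorithm draws $U_k\in\mathbb R^{m\times s_1}$ and $V_k\in\mathbb R^{n\times s_2}$ and sets

$$B_{k+1}=B_k+P_{W_1^{-1},U_k}\,(A-B_k)\,P_{W_2^{-1},V_k}^T. \tag{2.1}$$

Its rate is expressed through the matrices

$$\hat y_k=W_1^{1/2}U_k(U_k^TW_1U_k)^{-1}U_k^TW_1^{1/2},\qquad
\hat z_k=W_2^{1/2}V_k(V_k^TW_2V_k)^{-1}V_k^TW_2^{1/2}.$$

These are the orthogonal projectors onto the ranges of $W_1^{1/2}U_k$ and $W_2^{1/2}V_k$. Their means are therefore symmetric, with eigenvalues in $[0,1]$.

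### 2.2 Convergence Analysis

The upper bound below is [1, Theorem 7]. The lower bound is the NS part of [1, Corollary 13].

**Theorem 1 (Convergence of NS).** *Let the $U_k$ be drawn from one fixed distribution and the $V_k$ from another, with all draws independent and of full column rank almost surely. Let $y_1\le\dots\le y_m$ and $z_1\le\dots\le z_n$ be the eigenvalues of $\mathbf E[\hat y]$ and $\mathbf E[\hat z]$. Then, for every $k\ge0$, the errors*

$$\varepsilon_k=\mathbf E\Big[\|B_k-A\|^2_{F(W_1^{-1},W_2^{-1})}\Big]$$

*of the iteration (2.1) satisfy*

$$(1-y_mz_n)^{k}\,\varepsilon_0\;\le\;\varepsilon_{k}\;\le\;(1-y_1z_1)^{k}\,\varepsilon_0 .$$

*Proof.* Put $R_k=W_1^{-1/2}(B_k-A)W_2^{-1/2}$, so that $\varepsilon_k=\mathbf E[\|R_k\|_F^2]$. Since $W_1^{-1/2}P_{W_1^{-1},U_k}=\hat y_kW_1^{-1/2}$, and likewise for $V_k$, eq. (2.1) reads

$$R_{k+1}=R_k-\hat y_kR_k\hat z_k. \tag{2.2}$$

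Work in orthonormal bases of $\mathbb R^m$ and $\mathbb R^n$ in which $\mathbf E[\hat y]=\mathrm{diag}(y_i)$ and $\mathbf E[\hat z]=\mathrm{diag}(z_j)$. This changes neither (2.2) nor any Frobenius inner product.

By (2.2), $\hat y_kR_{k+1}\hat z_k=0$. Hence $\langle R_{k+1},\hat y_kR_k\hat z_k\rangle_F=\langle \hat y_kR_{k+1}\hat z_k,R_k\rangle_F=0$, that is,

$$\|R_{k+1}\|_F^2=\langle R_{k+1},R_k\rangle_F. \tag{2.3}$$

Since $\hat y_k$, $\hat z_k$ and $R_k$ are independent,

$$\mathbf E\big[\|R_{k+1}\|_F^2\mid R_k\big]
=\big\langle R_k-\mathbf E[\hat y]\,R_k\,\mathbf E[\hat z],\,R_k\big\rangle_F
=\sum_{i,j}(1-y_iz_j)\,(R_k)_{ij}^2. \tag{2.4}$$

Every coefficient lies between $1-y_mz_n\ge0$ and $1-y_1z_1$. Taking expectations and inducting on $k$ gives both bounds. $\square$

### 2.3 Optimal Fixed Weight Convergence Rates

Because (2.4) is an equality, it also shows when the rate is attained.

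**Corollary 2 (Sharpness).** *Under the assumptions of Theorem 1, let $\rho_{NS}=1-y_1z_1$.*

1. *For every choice of weights and distributions, some $B_0\ne A$ gives $\varepsilon_1=\rho_{NS}\,\varepsilon_0$.*
2. *The rate satisfies $\rho_{NS}\ge1-\frac{s_1s_2}{mn}$. If $\hat y$ and $\hat z$ are rotationally invariant, then $\varepsilon_k=\big(1-\frac{s_1s_2}{mn}\big)^k\varepsilon_0$ for all $B_0$ and $k$.*

*Proof.* For the first claim, take $R_0$ in (2.4) to have its only nonzero entry in position $(1,1)$.

For the second, the two means have traces $s_1$ and $s_2$, so $y_1\le s_1/m$ and $z_1\le s_2/n$. Under rotational invariance each mean commutes with every orthogonal matrix and is therefore a multiple of the identity. Then all $y_i=s_1/m$ and all $z_j=s_2/n$, and the bounds of Theorem 1 coincide. $\square$

The second claim recovers the NS part of [1, Corollary 11].

### 2.4 Relationship to Proofs in Literature

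Each earlier proof starts from a recurrence of the form (2.2) and ends with the same induction. The work in between is as follows.

- **The original proof [1]** expands the squared norm into four terms and reduces them with a cancellation lemma (Lemma 5 there). It averages over $U_k$, applies a spectral inequality (Lemma 6), cancels again, averages over $V_k$, and applies a second spectral inequality. The estimates are then repeated for the lower bound.

- **The vectorized proof [2, Theorem 4.1]** also expands and cancels. It then passes to $\mathbb R^{mn}$ and bounds a Rayleigh quotient of $\mathbf E[\hat z\otimes\hat y]$. Applying [3, Theorem 4.6] to the vectorized iteration leads to the same matrix. This route allows dependent samples, but reaching $\rho_{NS}$ still requires factoring the mean and finding the spectrum of a Kronecker product.

- **The block Kaczmarz proof [6, Theorem 2.1]** treats unweighted sampling of row and column blocks. It uses Pythagoras' theorem, followed by a second cancellation to make the squared step length bilinear in the projectors. After averaging, it writes each mean as a Gram matrix, vectorizes, and bounds singular values of Kronecker products.

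In the present proof, this middle part consists of (2.3) and (2.4). The projector property is used in one cancellation, and there is one conditional expectation. The only estimate is the comparison of numbers $y_1z_1\le y_iz_j\le y_mz_n$, which gives both bounds at once. The only theorem of linear algebra invoked is the diagonalization of a symmetric matrix, which also underlies the spectral estimates in the earlier proofs.

## 3 Symmetric Approximation

This section is not needed for Theorem 1. It explains why the two symmetric theorems of [1] cannot be reproved as stated, and what (2.3) gives in their place. Throughout, $A$ and $B_0$ are symmetric $n\times n$ matrices and $W_1=W_2=W$.

### 3.1 Symmetric Updates (SS1 and SS2)

The SS1 update [1, Algorithm 2] is (2.1) with $U_k=V_k\in\mathbb R^{n\times s}$. Its residual satisfies

$$R_{k+1}=R_k-\hat z_kR_k\hat z_k. \tag{3.1}$$

The SS2 update [1, Algorithm 3] draws independent $U_k$ and $V_k$, uses them in both orders, and symmetrizes:

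$$R'=R_k-\hat y_kR_k\hat z_k,\qquad R''=R'-\hat z_kR'\hat y_k,\qquad R_{k+1}=\tfrac12\big(R''+R''^{\,T}\big). \tag{3.2}$$

For random samples of full column rank, [1, Theorems 9 and 10] assert the rates $1-z_1^2$ for SS1 and $(1-y_1z_1)^2$ for SS2.

**Remark 3 (Both stated rates fail).** Take $A=W=I_2$ and draw each sample uniformly from the coordinate vectors $e_1,e_2$. Then $y_1=z_1=\frac12$.

For SS1, let $R_0=e_1e_2^T+e_2e_1^T$. Every draw gives $\hat z_kR_0\hat z_k=0$, so the residual never changes. The asserted rate is $3/4$.

For SS2, let $B_0=0$. The residual stays diagonal. Its $i$th diagonal entry is set to zero when $U_k=V_k=e_i$, which has probability $1/4$, and is otherwise unchanged. Thus $\varepsilon_k=(3/4)^k\varepsilon_0$. The asserted rate is $9/16$.

The SS1 argument in [1] applies Jensen's inequality to $Z\mapsto\mathrm{Tr}[(RZ)^2]$, which is not convex for indefinite $R$. The SS2 argument applies the NS theorem to $R'$, although $R'$ depends on the samples being reused.

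**Remark 4 (The SS2 rate also fails for Gaussian samples).** Let $n\ge2$, $A=W=I_n$, $B_0=2I_n$ and $s_1=s_2=1$. Standard Gaussian samples give $\hat y_0=uu^T$ and $\hat z_0=vv^T$, with $u,v$ independent uniform unit vectors. Put $c=u^Tv$ and $t=c^2\in[0,1]$, so that $\mathbf E[t]=1/n$. Equation (3.2) gives

$$R_1=I_n-\tfrac12(2c-c^3)(uv^T+vu^T),\qquad
\|R_1\|_F^2=n-2t+t^2+\tfrac12t^2(1-t)(2-t).$$

Since $\mathbf E[t^2]\ge1/n^2$,

$$\varepsilon_1\ \ge\ n-\frac2n+\frac1{n^2}\ >\ n\Big(1-\frac1{n^2}\Big)^2=(1-y_1z_1)^2\,\varepsilon_0 .$$

### 3.2 Convergence Theorems

The asserted SS1 rate does hold under rotational invariance. This covers standard Gaussian samples with $W=I_n$.

**Theorem 5 (Convergence of SS1 under rotational invariance).** *If the $\hat z_k$ are independent, identically distributed, rotationally invariant projectors of rank $s$, then SS1 satisfies*

$$\varepsilon_k\le\big(1-(s/n)^2\big)^k\varepsilon_0 .$$

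*Proof.* The case $n=1$ is immediate, so let $n\ge2$. Condition on the symmetric matrix $R_k$. By invariance it may be taken to be $\mathrm{diag}(r_i)$. Write $\hat z_k=\frac snI_n+D$, where $\mathbf E[D]=0$ as in Corollary 2. Equation (2.3) did not use independence, so it applies to (3.1) and gives

$$\mathbf E\big[\|R_{k+1}\|_F^2\mid R_k\big]=\Big(1-\frac{s^2}{n^2}\Big)\|R_k\|_F^2-\sum_{i,j}r_ir_j\,\mathbf E[D_{ij}^2].$$

By invariance under permutations, $\mathbf E[D_{ij}^2]$ has one value $\alpha$ for $i=j$ and one value $\beta\ge0$ for $i\ne j$. Replacing $e_1,e_2$ by $(e_1\pm e_2)/\sqrt2$ shows that $D_{12}$ is distributed as $\frac12(D_{11}-D_{22})$. Hence $\beta\le\frac12\mathbf E[D_{11}^2+D_{22}^2]=\alpha$, and the last sum equals

$$(\alpha-\beta)\sum_ir_i^2+\beta\Big(\sum_ir_i\Big)^2\ \ge\ 0 .$$

Take expectations and induct on $k$. $\square$

For $s=1$ and $n\ge3$, the sharper rate $1-\frac{2}{n(n+2)}$ is due to Leventhal and Lewis [5]. An exact one-step formula for $s=1$ appears in [8].

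**Theorem 6 (Convergence of SS2).** *Under the sampling assumptions of Theorem 1, SS2 satisfies*

$$\varepsilon_k\le(1-y_1z_1)^k\varepsilon_0 .$$

*The SS2 example of Remark 3 attains this bound for every $k$.*

*Proof.* Equation (2.3), applied to the second step of (3.2), gives $\|R''\|_F^2=\langle R'',R'\rangle_F$. The triangle and Cauchy–Schwarz inequalities then give

$$\|R_{k+1}\|_F\le\|R''\|_F\le\|R'\|_F.$$

The matrix $R'$ is one NS step from $R_k$, so (2.4) gives $\mathbf E[\|R'\|_F^2]\le(1-y_1z_1)\varepsilon_k$. Induction proves the bound. In Remark 3, $1-y_1z_1=3/4$. $\square$

## 4 Conclusions and Future Works

For arbitrary fixed SPD weights and independent samples of full column rank, the NS convergence theorem, its lower bound and its one-step sharpness all follow from the identity (2.4). The relation (2.3) behind that identity also gives the SS1 rate under rotational invariance and a corrected rate for SS2.

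One case of SS1 is not settled here: whether the rate $1-z_1^2$ holds for standard Gaussian samples with an arbitrary SPD weight. Remark 3 shows that any proof would have to use more about the distribution than the mean of its projector.
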